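# Stronger ILP formulations and tight integrality gaps for the two-stage stochastic Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the known hierarchies of ILP formulations for the two-stage stochastic Steiner tree problem and its rooted version by strictly stronger models of polynomial size. With $K$ scenarios, each known cut model has exactly $K$ times the integrality gap of its deterministic counterpart. For fixed $K$, the same factor separates the best polynomial-size LPs for the two problems. For the rooted version we reduce the gap from linear to polylogarithmic.

## 1 Introduction

An instance of the *Steiner tree problem (STP)* consists of a connected graph $G=(V,E)$ on $n$ vertices, edge costs $c\ge0$, and terminals $T\subseteq V$. The task is to connect $T$ as cheaply as possible.

In the *two-stage stochastic Steiner tree problem (SSTP)*, edges can be bought now at costs $c^0\ge 0$, or later, when one of the scenarios $k\in\mathcal K=\{1,\dots,K\}$ has occurred. Scenario $k$ has probability $p^k$, costs $c^k\ge0$, and terminals $T^k$. We look for edge sets $E^0,\dots,E^K$ such that $E^0\cup E^k$ connects $T^k$ for every $k$ and $c^0(E^0)+\sum_kp^kc^k(E^k)$ is minimum. In the *rooted* version (*rSSTP*), all sets $T^k$ contain a vertex $r$, and $E^0$ must form a tree containing $r$.

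Zey [25] compared the LP relaxations of the cut and flow models for these problems. For the SSTP he proved that the undirected model (uc) is strictly weaker than the semi-directed model (sdc1), which is strictly weaker than (sdc2). For the rSSTP he proved that the directed models (dc1), (dc2), and (df) are equivalent. Leitner et al. [17] later gave the strongest SSTP model known so far, which we call (fb). These comparisons do not say how far the LP bounds can be from the optimum, or how much a better model could gain.

We answer these questions and add a strictly stronger model to each hierarchy. In the table, $\beta$ and $\beta_{\rm fb}$ are the gaps of the directed cut relaxation of the STP without and with flow-balance constraints. The number $\rho^*$ is the infimum of the gaps of polynomial-size LPs for the STP, and $g$ counts the non-root terminals of all scenarios.

| Problem | Formulation | Integrality gap | Theorem |
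|---|---|---|---|
| SSTP | uc, sdc1 | exactly $2K$ | 5 |
| SSTP | sdc2 | exactly $\beta K$ | 5 |
| SSTP | fb | exactly $\beta_{\rm fb}K$ | 5 |
| SSTP | cmp (new) | at most $(\ln4+\varepsilon)K$ | 6 |
| SSTP | infimum over all polynomial-size LPs, $K$ fixed | exactly $\rho^*K$ | 9 |
| rSSTP | dc1, dc2, df | between $n-3$ and $2n$ | 11 |
| rSSTP | nc (new) | $\mathcal O(\log^2n\,\log(g+1))$ | 12 |

Theorem 9 is unconditional. It says that no way of coupling the scenarios, including any directed model of the first stage, improves the worst case over taking the best STP model in each scenario. If the number of terminals per scenario is bounded, (cmp) attains the optimal gap $K$, whereas the four earlier SSTP models have gap at least $10K/9$ already for four terminals. The gap of (nc) equals that of the group Steiner tree LP up to an additive constant and one extra vertex. We do not determine the deterministic constants $\beta$, $\beta_{\rm fb}$, and $\rho^*$.

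*Organization.* Section 2 discusses earlier work. Section 3 states the known and the new formulations. Section 4 analyzes their strength, first for specific SSTP models (Section 4.1), then for arbitrary ones (Section 4.2), and finally for the rSSTP (Section 4.3).

## 2 Related work

*Approximations.* The STP can be approximated within $\ln4+\varepsilon$ [4], and a slightly smaller ratio was announced recently [26]. Ratios below $96/95$ are NP-hard [6]. Gupta, Ravi, and Sinha [13] obtain a constant ratio for the stochastic problem with a root when each $c^k$ is a multiple of $c^0$.

For arbitrary costs, Ravi and Sinha [22] relate stochastic shortest paths with a connected first stage to the group Steiner tree problem. They obtain polylogarithmic upper and lower bounds on the approximation ratio. Theorem 12 extends the upper bound to arbitrary terminal sets and makes it relative to an LP. Without a connected first stage the problem is as hard as label cover [12]; see also [11]. These reductions use an unbounded number of scenarios. We borrow from them the device of wiring common first-stage edges together by free scenario edges.

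*Related publications.* Model (sdc2) is due to Bomze et al. [2]. The undirected cut relaxation of the STP has gap exactly $2$ [1, 10], and $6/5\le\beta\le1.898$ [20, 24]. The directed component relaxation [4, 21] has gap at most $\ln 4$ [9], and (cmp) builds on it. Model (nc) routes each terminal over first-stage edges before second-stage edges, an idea taken from the undirected flow model of [13].

Our lower bounds for arbitrary LPs start from the Max-Cut bound of Kothari, Meka, and Raghavendra [16], which rests on [5]. The recent proof of the Unique Games Conjecture [19] is used only in Theorem 10.

## 3 ILP formulations

*Notations and definitions.* Let $A$ contain both orientations of every edge; an arc has the cost of its edge. We write $\delta(S)$, $\delta^-(S)$, and $\delta^+(S)$ for the edges crossing, the arcs entering, and the arcs leaving $S$. Every terminal set has a designated root. A *valid cut* is a vertex set that contains a terminal but not the root.

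Put $d^0=c^0$ and $d^k=p^kc^k$. Every vector $d=(d^0,\dots,d^K)\ge0$ arises in this way. A solution is a 0/1 vector $x=(x^0,\dots,x^K)$ of cost $d\cdot x$, and $\mathrm{OPT}$ is the minimum cost.

A *relaxation* of the STP or the SSTP assigns to each graph with terminal sets a polyhedron in the nonnegative orthant that contains all solutions. The polyhedron does not depend on the costs. We use the following terms.

- Its *size* is the least number of inequalities in a linear system, possibly with further variables and equations, that projects onto it.
- It is *polynomial* if its size is $n^{\mathcal O(1)}$.
- Its *gap* is the least $\rho$ such that $\mathrm{OPT}\le\rho\, d\cdot x$ for all instances and all points $x$ of the polyhedron.

The *dominant* of a polyhedron is its sum with the nonnegative orthant. Passing to it changes no LP value and adds one inequality per coordinate. An ILP model defines a relaxation, namely the dominant of the projection of its LP polytope onto $x$.

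### 3.1 Undirected and semi-directed formulations

The following models minimize $d\cdot x$ over binary variables; their LPs allow values in $[0,1]$. The constraints range over all $k\in\mathcal K$, all valid cuts $S$ of $T^k$, all $e=\{i,j\}\in E$, and all $v\notin T^k$.

$$
\begin{aligned}
(\mathrm{SSTP_{uc}})\quad&(x^0+x^k)(\delta(S))\ge1;\\
(\mathrm{SSTP_{sdc1}})\quad&x^0(\delta(S))+z^k(\delta^-(S))\ge1,\qquad x^k_e:=z^k_{ij}+z^k_{ji};\\
(\mathrm{SSTP_{sdc2}})\quad&y^k(\delta^-(S))\ge1,\qquad x^k_e:=y^k_{ij}+y^k_{ji}-x^0_e\ge0;\\
(\mathrm{SSTP_{fb}})\quad&(w^k+z^k)(\delta^-(S))\ge1,\qquad w^k_{ij}+w^k_{ji}\le x^0_e,\qquad x^k_e:=z^k_{ij}+z^k_{ji},\\
&(w^k+z^k)(\delta^-(v))\le(w^k+z^k)(\delta^+(v)).
\end{aligned}
$$

Replacing cuts by flows shows that all four relaxations are polynomial. Their deterministic counterparts are the following.

- $\mathrm{UC}(G,T)$ consists of all $x\ge0$ with $x(\delta(S))\ge1$ for every valid cut.
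- $\mathrm{DC}(G,T)$ consists of all $x$ for which some $y\in\mathbb R^A_{\ge0}$ satisfies $y_{ij}+y_{ji}\le x_e$ for every edge and $y(\delta^-(S))\ge1$ for every valid cut.
- $\mathrm{FB}(G,T)$ requires in addition that $y(\delta^-(v))\le y(\delta^+(v))$ for all $v\notin T$.

Their gaps are $2$, $\beta$, and $\beta_{\rm fb}$. In every LP solution, $x^0+x^k$ lies in UC for (uc) and (sdc1), in DC for (sdc2), and in FB for (fb).

### 3.2 Component formulation

Fix $q\ge4$ and let $\sigma_q=1+1/\lfloor\log_2q\rfloor$. A *skeleton* is a tree $B$ on at most $2q$ vertices of $V$ whose edges are arbitrary vertex pairs. Its *length* is the sum of the $c$-distances of these pairs.

A vector $x\ge0$ *carries* weights $\lambda_B\ge0$ if the capacities $x$ admit a multicommodity flow that sends $\sum_{B:\{u,v\}\in E(B)}\lambda_B$ units between each pair $u,v$. In that case $c\cdot x\ge\sum_B\lambda_B\,\mathrm{length}(B)$.

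For a terminal set $T$ with root $r$, let $\mathrm{CMP}_q(G,T)$ consist of all $x\ge0$ with these two properties.

**(C1)** For every nonempty $C\subseteq T$ with $|C|\le q$, the vector $x$ carries weights of sum $1$ on the skeletons containing $C$.

**(C2)** There are $\lambda_{B,v}\ge0$, for skeletons $B$ and *sources* $v\in V(B)\cap T$, such that $\sigma_qx$ carries the weights $\sum_v\lambda_{B,v}$ and

$$
\sum_{(B,v):\ v\notin S,\ V(B)\cap S\ne\emptyset}\lambda_{B,v}\ge1\qquad\forall\,\emptyset\ne S\subseteq T\setminus\{r\}.\tag{1}
$$

**Lemma 1.** *$\mathrm{CMP}_q$ is a relaxation of the STP of size $n^{\mathcal O(q)}$. Its gap is at most $\sigma_q\ln4$, and it is $1$ if $|T|\le q$.*

*Proof.* There are $n^{\mathcal O(q)}$ skeletons. Introduce a node for each pair $(B,v)$, with an arc of capacity $\lambda_{B,v}$ from $v$ and uncapacitated arcs to the terminals of $B$. Then (1) says that $r$ can send a unit flow to each terminal. This gives the size bound.

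Let $F$ connect $T$, and let $\chi^F$ be its incidence vector. Take a minimal subtree of $F$ connecting $C$ and suppress the vertices of degree two outside $C$. The result is a skeleton carried by $\chi^F$, so (C1) holds.

For (C2) we use the theorem of Borchers and Du [3]. For every $c\ge0$ there are subsets of $T$ of size at most $q$ that form a connected hypergraph on $T$ and whose minimum Steiner trees cost at most $\sigma_q\mathrm{OPT}$ in total. Order these subsets so that the first contains $r$ and each later one meets an earlier one. Give weight $1$ to their skeletons, with $r$ or such a common terminal as the source. Then (1) holds, because the first subset meeting $S$ has its source outside $S$.

Let $X$ be the polyhedron of all vectors that carry a solution of (1). It equals its dominant, and we have shown that $\min_{x\in X}c\cdot x\le\sigma_qc(F)$ for all $c\ge0$. By the separation theorem, $\sigma_q\chi^F\in X$. This is (C2).

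For the gap, prune the non-terminal leaves of the skeletons and split them at inner terminals. This turns a solution of (1) into a solution of the directed component relaxation of no greater length. That relaxation has gap at most $\ln4$ [9, 21], so $\mathrm{OPT}\le\sigma_q\ln4\cdot c\cdot x$. If $|T|\le q$, then (C1) with $C=T$ gives $\mathrm{OPT}\le c\cdot x$. ∎

The new model extends (fb), and all its additional variables are continuous:

$$
(\mathrm{SSTP_{cmp}})\qquad\text{the constraints of }(\mathrm{SSTP_{fb}}),\qquad x^0+x^k\in\mathrm{CMP}_q(G,T^k)\quad\forall k\in\mathcal K.
$$

**Observation 2.** *$(\mathrm{SSTP_{cmp}})$ is a correct model of the SSTP, and its LP has size $Kn^{\mathcal O(q)}$.*

Indeed, $\mathrm{CMP}_q$ equals its dominant, so by Lemma 1 the new constraints remove no integer solution of (fb).

### 3.3 Directed formulations

For the rSSTP let $V_r=V\setminus\{r\}$ and $T^k_r=T^k\setminus\{r\}$. Model $(\mathrm{rSSTP_{dc1}})$ minimizes $d\cdot z$ over binary arc vectors $z=(z^0,\dots,z^K)$ subject to

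$$
z^0(\delta^-(S))\ge z^0(\delta^-(v))\qquad\forall\, v\in S\subseteq V_r,\tag{2}
$$

$$
(z^0+z^k)(\delta^-(S))\ge1\qquad\forall k\in\mathcal K,\ S\subseteq V_r\colon S\cap T^k_r\ne\emptyset.\tag{3}
$$

As in [25] we include the bounds $z^0_a+z^k_a\le1$ and $z^0(\delta^-(v))\le1$. Models (dc2) and (df) have the same LP value as (dc1) [25].

Our model $(\mathrm{rSSTP_{nc}})$ has the same variables. It replaces (3) by the *nested cuts*

$$
z^0(\delta^-(S'))+z^k(\delta^-(S))\ge1\qquad\forall k\in\mathcal K,\ S\subseteq S'\subseteq V_r\colon S\cap T^k_r\ne\emptyset.\tag{4}
$$

**Lemma 3.** *$(\mathrm{rSSTP_{nc}})$ is a correct model of the rSSTP, and its LP has size polynomial in $n$ and $K$.*

*Proof.* The case $S=S'$ of (4) is (3). Hence every integer solution is a solution of the correct model (dc1).

Conversely, take an rSSTP solution and orient $E^0$ away from $r$. Contract this tree, reduce each $E^k$ to a tree that reaches all terminals, and orient it away from the contracted vertex. Constraints (2) and the bounds hold. Each $t\in T^k_r$ is reached by a first-stage path from $r$ to some vertex $v$, followed by a second-stage path from $v$ to $t$. Let $t\in S$. If the second path does not enter $S$, then $v\in S\subseteq S'$, so the first path enters $S'$. Thus (4) holds.

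For the size, take two copies of $(V,A)$ with capacities $z^0$ and $z^k$. Add an uncapacitated arc from the first to the second copy of each vertex. The finite cuts separating the first copy of $r$ from the second copy of $t$ correspond to the pairs $t\in S\subseteq S'\subseteq V_r$. So (4) can be expressed by one flow per scenario and terminal. Similarly, (2) needs one flow per vertex. ∎

## 4 Strength of the formulations

### 4.1 Cut and component formulations for the SSTP

All upper bounds for the SSTP follow from one argument.

**Lemma 4.** *Let $R$ be an STP relaxation with gap at most $\rho$ on every $(G,T^k)$. If $x\ge0$ and $x^0+x^k\in R(G,T^k)$ for all $k$, then $\mathrm{OPT}\le K\rho\,d\cdot x$.*

*Proof.* For each $k$, take a minimum Steiner tree for $T^k$ under the costs $\min\{d^0_e,d^k_e\}$. It costs at most $\rho(d^0\cdot x^0+d^k\cdot x^k)$. Buy each of its edges in the stage attaining the minimum, and sum over $k$. ∎

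*The item construction.* For the lower bounds, let $I$ be a set of *items* with nonnegative weights. Let $N_1,\dots,N_K$ be loopless multigraphs, each with edge set $I$ and with $T$ among its vertices. We build an SSTP instance with $T^1=\dots=T^K=T$.

Take the vertices of all $N_k$. For each item $i$ add two vertices $i',i''$ and the *item edge* $\{i',i''\}$. If $i$ joins $u$ and $v$ in $N_k$, add the *$k$-links* $\{u,i'\}$ and $\{i'',v\}$. An edge may be a link for several $k$.

An item edge costs its weight in the first stage, and a $k$-link costs $0$ in scenario $k$. All other coordinates of $d$ are *blocked* and equal a number $M$. If necessary, we add completely blocked edges to make the graph connected.

The item edges and the $k$-links form a subdivision of $N_k$. Hence a 0/1 vector without blocked coordinates can connect $T$ in scenario $k$ only if its first-stage items connect $T$ in $N_k$. Conversely, such items together with the free $k$-links do connect $T$.

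**Theorem 5.** *For every $K\ge1$, the gaps of (uc), (sdc1), (sdc2), and (fb) on instances with $K$ scenarios are exactly $2K$, $2K$, $\beta K$, and $\beta_{\rm fb}K$.*

*Proof.* The upper bounds follow from Lemma 4.

For the lower bounds, let $R$ be the corresponding relaxation UC, DC, or FB. Take an STP instance $(H,T,c)$ with optimum $L>0$ and a rational optimal point $\bar x\in R(H,T)$. For DC and FB choose a rational arc vector $\bar y$ with $\bar x_e=\bar y_{ij}+\bar y_{ji}$. Let $m\ge2$ be a common denominator.

Replace each edge $e=\{i,j\}$ by $m\bar x_e$ parallel *strands* of cost $c_e$. For DC and FB, orient $m\bar y_{ij}$ of them from $i$ to $j$ and the others from $j$ to $i$. Let $\Omega$ be the set of strands and $W=c(\Omega)=m\,c\cdot\bar x$.

The items are the tuples $(\omega_1,\dots,\omega_K)\in\Omega^K$, with weights $W^{1-K}\prod_kc_{\omega_k}$. Their total weight is $W$. Obtain $N_k$ by replacing each strand $\omega$ by a path whose edges are the items with $\omega_k=\omega$. Apply the item construction with $M=W$.

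*The integer optimum.* An item set connecting $T$ in $N_k$ contains the complete paths of a strand set $\Omega_k$ that connects $T$ in $H$. Thus $c(\Omega_k)\ge L$. The item weights form a product measure, so

$$
\mathrm{OPT}\ \ge\ W\Big(1-\prod_k\big(1-c(\Omega_k)/W\big)\Big)\ \ge\ W\big(1-(1-L/W)^K\big).
$$

The last bound also holds for solutions with a blocked coordinate, which cost at least $W$. It tends to $KL$ as $m\to\infty$.

*The LP optimum.* Put $x^0=1/m$ on the item edges, $x^k=1/m$ on the $k$-links, and $0$ elsewhere. The cost is $W/m=c\cdot\bar x$. A valid cut $S$ restricts to a valid cut of $H$, and every strand crossing the latter yields an edge crossing $S$. Hence $x$ is feasible for (uc). For (sdc1), give both orientations of each $k$-link the value $1/m$, which is free.

For (sdc2) and (fb), direct each subdivided strand according to its orientation and put $y^k=1/m$ on the resulting arcs. The directed cuts hold by the same argument. Flow balance is inherited from $\bar y$ at the vertices of $H$ and holds with equality elsewhere. So $(x^0,y^1,\dots,y^K)$ is feasible for (sdc2). For (fb), let $w^k$ and $z^k$ be the restrictions of $y^k$ to item edges and links.

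In each case the gap is at least $KL/(c\cdot\bar x)$. Taking the supremum over $(H,T,c)$ completes the proof. ∎

Let $\mathcal P_{\rm fb}$ and $\mathcal P_{\rm cmp}$ denote the LP polytopes, projected onto $x$.

**Theorem 6.** *For every $K\ge1$ and $q\ge4$ we have $\mathcal P_{\rm cmp}\subseteq\mathcal P_{\rm fb}$, strictly on some instances, and (cmp) has gap at most $K\sigma_q\ln4$. On instances with at most $q$ terminals per scenario, (cmp) has gap at most $K$, while (uc), (sdc1), (sdc2), and (fb) have gap at least $10K/9$.*

*Proof.* The inclusion holds by definition. The upper bounds follow from Lemmas 1 and 4.

For the lower bound we use a classical instance, shown in [25, Fig. 3]. It has terminals $\{1,4,5,6\}$, root $1$, and nine unit-cost edges, which we orient as

$$(1,2),\ (1,3),\ (2,4),\ (2,5),\ (3,4),\ (3,6),\ (4,7),\ (7,5),\ (7,6).$$

Each non-root terminal is reached by two arc-disjoint paths. Each non-terminal has indegree one and outdegree two. So the value $1/2$ on all these arcs gives a point of FB, DC, and UC of cost $9/2$. Every Steiner tree needs two non-terminals and therefore five edges.

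The construction in Theorem 5 preserves the terminal set. It thus gives four-terminal instances whose ratios approach $10K/9$ or more. Once the ratio exceeds $K$, the LP values of (cmp) and (fb) differ, so the inclusion is strict. ∎

### 4.2 Arbitrary formulations for the SSTP

The instances of Theorem 5 only defeat models that treat the scenarios separately. We now build a two-terminal gadget on which no small LP can tell whether the scenarios are able to share their edges. Throughout, $K$ is fixed and $0<\varepsilon<1/2$.

A *test system* consists of a finite set $\Theta$ of tests and a finite alphabet $\Sigma$. For each test $\theta$ and each player $k\in\mathcal K$, it specifies a question $\xi_k(\theta)$ and a permutation $\pi_{k,\theta}$ of $\Sigma$. A *strategy* $f$ of player $k$ maps questions to $\Sigma$. Its *vote* on $\theta$ is $\pi_{k,\theta}(f(\xi_k(\theta)))$. A distribution $\nu$ on $\Theta$ is *separating* if any two distinct players, whatever their strategies, cast equal votes with probability at most $\varepsilon/K$.

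Take the items $(\theta,a)\in\Theta\times\Sigma$ with weights $\nu(\theta)$. The graph $N_k$ is a chain of blocks from $s$ to $t$, one for each question $\xi$ that player $k$ can receive. The block of $\xi$ consists of $|\Sigma|$ parallel paths. Its path $\ell\in\Sigma$ is formed by the items $(\theta,\pi_{k,\theta}(\ell))$ with $\xi_k(\theta)=\xi$.

Every item occurs exactly once in $N_k$. The $s$–$t$ paths of $N_k$ correspond to the strategies of player $k$, and such a path uses $(\theta,a)$ exactly when $a$ is the vote on $\theta$.

The item construction with $T=\{s,t\}$ and $M=K$ yields a graph $\Gamma$, which does not depend on $\nu$, and a cost vector $d_\nu$.

For an STP instance $(H,T,c)$, let $H[\Gamma]$ arise by replacing each edge $e$ by a copy $\Gamma_e$ of $\Gamma$, with $s$ and $t$ at the ends of $e$. All scenarios have terminal set $T$. The cost vector $c\otimes d_\nu$ equals $c_ed_\nu$ on $\Gamma_e$.

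**Lemma 7.** *If $\nu$ is separating, every solution on $H[\Gamma]$ costs at least $(1-\varepsilon)K\cdot\mathrm{OPT}(H,T,c)$.*

*Proof.* Consider a 0/1 vector on $\Gamma$ that connects $s$ and $t$ in $j$ scenarios. If it uses a blocked coordinate, it costs at least $K\ge j$. Otherwise its first stage contains the items of strategies of $j$ players. Each strategy has weight $1$, and any two share weight at most $\varepsilon/K$. In both cases the cost is at least $j-\binom j2\varepsilon/K\ge(1-\varepsilon)j$.

Given a solution on $H[\Gamma]$, let $F_k$ be the set of edges $e$ whose ends it connects within $\Gamma_e$ in scenario $k$. Each $F_k$ connects $T$ in $H$. By the first paragraph, the solution costs at least $(1-\varepsilon)\sum_kc(F_k)$. ∎

We need two published results.

**Max-Cut** ([16, Theorem 1.2 and Corollary 1.3]). For every $\eta\in(0,1/2)$ there is $\delta'>0$ such that the following holds for all large $N$. Let $Y\subseteq[0,1]^{\binom N2}$ be a polytope of size less than $2^{N^{\delta'}}$ that contains the incidence vectors of all cuts of the complete graph on $[N]$. Then there are $y\in Y$ and a distribution $\mu$ on vertex pairs such that $\mu\cdot y\ge1-\eta$ and every cut has $\mu$-weight at most $3/4$.

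This is their gap of $2-\eta$, combined with the facts that the normalized maximum cut is at least $1/2$ and the LP value is at most $1$.

**Parallel repetition** ([23]). There is a constant $\zeta<1$ such that, for every two-prover game with binary answers and value at most $7/8$, the $h$-fold parallel repetition has value at most $\zeta^h$.

**Lemma 8.** *There are $\delta>0$ and, for all large $N$, a test system whose graph $\Gamma$ has $N^{\mathcal O(1)}$ vertices and the following property. Let $P$ be a polyhedron of size at most $2^{N^\delta}$ that contains all solutions on $\Gamma$. Then $d_\nu\cdot x\le1+\varepsilon$ for some $x\in P$ and some separating $\nu$.*

*Proof.* Choose $h\ge1$ with $\zeta^h\le\varepsilon/K$. Put $\eta=\varepsilon/(Kh)$, $\delta=\delta'/2$, and $\Sigma=\{0,1\}^h$.

A test $\theta$ consists of $h$ ordered pairs $(u_i,v_i)$ of distinct elements of $[N]$ and of vectors $b^1,\dots,b^K\in\{0,1\}^h$. The $i$th entry of $\xi_k(\theta)$ is $u_i$ if $b^k_i=0$, and $v_i$ otherwise. Let $\pi_{k,\theta}(\ell)=\ell\oplus b^k$.

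Let $Y$ be the set of all $y\in[0,1]^{\binom N2}$ for which some $x\in P$ vanishes on the blocked coordinates and satisfies

$$
\sum_{a\in\Sigma}x^0_{(\theta,a)}\le1+K\sum_{i=1}^h\big(1-y_{\{u_i,v_i\}}\big)\qquad\forall\theta\in\Theta.\tag{5}
$$

For large $N$, the size of $Y$ is at most $2^{N^\delta}+N^{\mathcal O(1)}<2^{N^{\delta'}}$.

We claim that $Y$ contains every cut vector. Given a bipartition $\phi\colon[N]\to\{0,1\}$, let every player answer by applying $\phi$ to each entry of the question. Let $x\in P$ be the solution that buys the items of these $K$ strategies and the free links. If $\phi$ cuts all pairs of $\theta$, every player votes $(\phi(u_1),\dots,\phi(u_h))$, and the left side of (5) is $1$. Otherwise the left side is at most $K$ and the right side exceeds $K$. This proves the claim.

The Max-Cut theorem now provides $y\in Y$ and $\mu$. Define $\nu$ by drawing the $h$ pairs independently from $\mu$, ordering each at random, and drawing all bits uniformly and independently. Let $x\in P$ be a witness for $y\in Y$. Averaging (5) over $\nu$ gives $d_\nu\cdot x\le1+Kh\eta=1+\varepsilon$.

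It remains to show that $\nu$ is separating. Two players cast equal votes exactly when they win the $h$-fold repetition of the following standard game. Draw a randomly ordered pair $(u,v)$ from $\mu$. With probability $1/2$, both players receive $v$ and must answer equal bits. With probability $1/2$, they receive $u$ and $v$ and must answer different bits. Strategies $f,f'$ lose with probability

$$
\tfrac12\Pr[f(v)\ne f'(v)]+\tfrac12\Pr[f(u)=f'(v)]\ \ge\ \tfrac12\Pr[f(u)=f(v)]\ \ge\ \tfrac18.
$$

So the repeated game has value at most $\zeta^h\le\varepsilon/K$. ∎

Let $\rho^*_K$ be the infimum of the gaps of polynomial relaxations of the SSTP with $K$ scenarios. Recall that $\rho^*$ is the corresponding infimum for the STP. The linear systems are not required to be efficiently constructible.

**Theorem 9.** *Let $K\ge1$ be fixed.*

*(a) $\rho^*_K=K\rho^*$.*

*(b) For every $\varepsilon'>0$, every relaxation with gap at most $K-\varepsilon'$ has size $2^{n^{\Omega(1)}}$ on an infinite family of graphs. This holds even if all scenarios have the same two terminals.*

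*Proof.* (b) Apply Lemma 7 with $H$ a single edge, together with Lemma 8. A relaxation of size at most $2^{N^\delta}$ on $\Gamma$ has gap at least $K(1-\varepsilon)/(1+\varepsilon)$. This exceeds $K-\varepsilon'$ for small $\varepsilon$.

(a) Let $R$ be a polynomial STP relaxation, replaced by its dominant. Then $\{x\ge0:x^0+x^k\in R(G,T^k)\ \forall k\}$ is a polynomial SSTP relaxation. Lemma 4 gives $\rho^*_K\le K\rho^*$.

Conversely, suppose that the SSTP has a polynomial relaxation with gap $\rho$. Fix a graph $H$ and terminals $T$ with $|T|\ge2$. Let $\Gamma$ be the gadget of Lemma 8, and let $Q$ be the polyhedron of the relaxation on $H[\Gamma]$. The size of $Q$ is polynomial in $|V(H)|$ and $N$. We can therefore choose $N=|V(H)|^{\mathcal O(1)}$ so large that

$$2^{|E(H)|}\cdot\mathrm{size}(Q)\le2^{N^\delta}.$$

For $F\subseteq E(H)$ and a vector $x$ on $\Gamma$, let $\psi_F(x)$ equal $x$ on each $\Gamma_e$ with $e\in F$, and $0$ elsewhere. Define

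$$P=\{x:\psi_F(x)\in Q\text{ for every }F\subseteq E(H)\text{ that connects }T\}.$$

If $x$ is a solution on $\Gamma$, each of these vectors $\psi_F(x)$ is a solution on $H[\Gamma]$. So $P$ contains all solutions on $\Gamma$. One copy of the system for $Q$ per set $F$ shows that $P$ has size at most $2^{N^\delta}$. Lemma 8 yields a separating $\nu$ and $x^*\in P$ with $d_\nu\cdot x^*\le1+\varepsilon$. The point of intersecting over all $F$ is that this one pair $(\nu,x^*)$ serves every $F$.

Now define

$$
R(H,T)=\big\{y\in\mathbb R^{E(H)}:\ \exists x\in Q\text{ with }(1+\varepsilon)y_e\ge d_\nu\cdot x|_{\Gamma_e}\ \ \forall e\in E(H)\big\}.
$$

This polyhedron is nonnegative, does not depend on any costs on $H$, and has size at most $\mathrm{size}(Q)+|E(H)|$. It contains $\chi^F$ whenever $F$ connects $T$, with witness $\psi_F(x^*)$. So $R$ is a polynomial relaxation of the STP.

Finally, let $c\ge0$, and let $y\in R(H,T)$ have witness $x$. The gap of $Q$ and Lemma 7 give

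$$
(1+\varepsilon)\,c\cdot y\ \ge\ (c\otimes d_\nu)\cdot x\ \ge\ \frac{(1-\varepsilon)K}{\rho}\,\mathrm{OPT}(H,T,c).
$$

Hence $\rho^*\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac\rho K$. Letting $\varepsilon\to0$ and taking the infimum over $\rho$ proves (a). ∎

By part (b), the bound $K$ in Theorem 6 is attained, and no polynomial relaxation improves on it.

The gadget also limits general algorithms. The Unique Games Theorem [19] states that for every $\eta>0$ there is an alphabet for which it is NP-hard to distinguish bipartite unique games of value at least $1-\eta$ from those of value at most $\eta$.

**Theorem 10.** *For fixed $K$ and $\varepsilon'>0$, it is NP-hard to approximate the SSTP within $\frac{96}{95}K-\varepsilon'$. If all scenarios have the same two terminals, it is NP-hard to approximate within $K-\varepsilon'$.*

*Proof.* Take a unique game with $\eta=\varepsilon/K^2$. As in [15], a test draws a left vertex $u$ from its marginal distribution and then $K$ independent edges at $u$. Player $k$ is asked the right end of the $k$th edge, and the permutation of that edge translates the answer into a label for $u$. There are polynomially many tests.

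If the value is at least $1-\eta$, let all players follow a good labeling. All votes coincide with probability at least $1-K\eta$. So $\Gamma$ has a solution of cost at most $1+K^2\eta=1+\varepsilon$.

If the value is at most $\eta$, consider strategies of two players. Label the right vertices by the first strategy, and label each left vertex by the vote of the second on a random incident edge. The expected value of this labeling is the probability of equal votes. So $\nu$ is separating.

With Lemma 7 for a single edge, this proves the second claim. For $1\le\alpha<96/95$ it is NP-hard to distinguish STP optima at most a given $L$ from optima at least $\alpha L$ [6]. Apply this reduction and the one to unique games to the same formula, and form $H[\Gamma]$. Its optimum is at most $(1+\varepsilon)L$ for satisfiable formulas. By Lemma 7 it is at least $(1-\varepsilon)K\alpha L$ otherwise. ∎

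The second bound is tight, since the construction in Lemma 4 with shortest paths is a $K$-approximation.

### 4.3 Directed formulations for the rSSTP

Let $\mathcal P_{\rm dc1}$ and $\mathcal P_{\rm nc}$ be the LP polytopes of the two directed models.

**Theorem 11.** *We have $\mathcal P_{\rm nc}\subseteq\mathcal P_{\rm dc1}$. On graphs with $n\ge5$ vertices, the gap of (dc1), (dc2), and (df) lies between $n-3$ and $2n$. The lower bound holds on an instance with one scenario and two terminals on which (nc) is exact. In particular, the inclusion is strict.*

*Proof.* The inclusion holds because (4) contains (3).

Let $m=n-3$. Take vertices $r,u,b_1,\dots,b_m,t$, terminals $T^1=\{r,t\}$, and the following edges.

| Edge | First-stage cost | Second-stage cost |
|---|---|---|
| $\{r,u\}$ | 1 | 0 |
| $\{u,b_i\}$ | 0 | 1 |
| $\{b_i,t\}$ | 0 | 0 |

Every solution uses some edge $\{u,b_i\}$. Buying it in the second stage costs $1$. Buying it in the first stage forces $\{r,u\}$ into the first-stage tree. Hence $\mathrm{OPT}=1$.

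Set $z^0_{ru}=z^0_{ub_i}=z^1_{b_it}=1/m$ for all $i$, set $z^1_{ru}=1-1/m$, and let all other variables be $0$. Then $z^0+z^1$ is a unit flow from $r$ to $t$, which gives (3). Each vertex with positive first-stage indegree has indegree $1/m$ and is reached by a first-stage path of capacity $1/m$, which gives (2). The cost is $1/m$.

In contrast, (4) with $S=\{t,b_1,\dots,b_m\}$ and $S'=V_r$ reads $z^0_{ru}+\sum_iz^1_{ub_i}\ge1$. So (nc) has LP value $1$.

For the upper bound, let $z\in\mathcal P_{\rm dc1}$ and $U=\{r\}\cup\{v:z^0(\delta^-(v))\ge1/n\}$. By (2), the undirected version of $nz^0$ lies in $\mathrm{UC}(G,U)$. So some tree containing $U$ costs at most $2n\,d^0\cdot z^0$. A set $S$ disjoint from this tree has $z^0(\delta^-(S))\le(n-1)/n$. If it meets $T^k$, then $z^k(\delta^-(S))\ge1/n$. After contracting the tree, scenario $k$ can therefore be completed at cost at most $2n\,d^k\cdot z^k$. ∎

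In the *group Steiner tree problem* we are given a root $r$ and vertex sets called groups, and we seek a cheapest tree that contains $r$ and meets every group. Its directed cut LP asks for $z\in\mathbb R^A_{\ge0}$ with $z(\delta^-(S))\ge1$ for every *group cut*, that is, every $S\subseteq V_r$ containing a group.

Let $\gamma(n,g)$ be the gap of this LP for at most $n$ vertices and $g$ groups. It is at most the gap of the undirected cut LP. Rounding on trees [8] and tree embeddings [7] therefore give $\gamma(n,g)=\mathcal O(\log^2n\,\log(g+1))$. For $n$ large compared with $g$, we have $\gamma(n,g)=\Omega(\log^2g)$ already on trees [14].

**Theorem 12.** *On instances with at most $n$ vertices and $\sum_k|T^k_r|\le g$, the gap of (nc) is at least $\gamma(n-1,g)$ and at most $\gamma(n,g)+2$. In particular, it is $\mathcal O(\log^2n\,\log(g+1))$.*

*Proof. Upper bound.* Let $z\in\mathcal P_{\rm nc}$, $\gamma=\gamma(n,g)$, and $\alpha=\gamma/(\gamma+2)$. Call $S\subseteq V$ *heavy* if $z^0(\delta^-(S'))\ge\alpha$ for all $S'$ with $S\subseteq S'\subseteq V_r$, and *light* otherwise. Sets containing $r$ are heavy. By (4),

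$$
z^k(\delta^-(S))\ge1-\alpha\qquad\text{for every light }S\text{ that meets }T^k_r.\tag{6}
$$

We grow moats in the manner of [1, 10, 13]. Fix $k$ and let $\mathrm{dist}$ refer to the costs $d^k$. The *clusters* at time $\tau\ge0$ are the components of the graph on $T^k_r$ in which terminals at distance at most $2\tau$ are adjacent. The *moat* of a cluster $C$ is $\{v:\mathrm{dist}(v,C)\le\tau\}$. At any time the moats are pairwise disjoint. Let $a_k(\tau)$ be the number of light moats.

Consider an arc $(i,j)$, and let $t\in T^k_r$ be a terminal nearest to $j$. If the arc enters a moat at time $\tau$, then by disjointness this is the moat of the cluster of $t$. Hence

$$\mathrm{dist}(j,t)\le\tau<\mathrm{dist}(i,t)\le\mathrm{dist}(j,t)+d^k_{ij}.$$

So the arc enters at most one moat at a time, and for a total time of at most $d^k_{ij}$. Summing (6) over the light moats and integrating gives

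$$
(1-\alpha)\int_0^\infty a_k(\tau)\,d\tau\le d^k\cdot z^k.\tag{7}
$$

For $t\in T^k_r$, the moat of the cluster of $t$ grows with $\tau$ and eventually equals $V$. Let $X^k_t$ be the smallest heavy set in this chain. Over all $k$ and $t$ these are at most $g$ groups, and $z^0/\alpha$ is feasible for their directed cut LP. So there is a tree $E^0$ that contains $r$, meets every $X^k_t$, and costs at most $(\gamma/\alpha)\,d^0\cdot z^0$. Its vertex set $U$ meets every heavy moat, because each heavy moat contains some $X^k_t$.

To complete scenario $k$, consider the complete graph on $T^k_r$ and one further node $U$, with lengths $\mathrm{dist}$. Buy shortest paths along a minimum spanning tree. Let $\kappa(s)$ be the number of components formed by the edges of length at most $s$. The spanning tree has length $\int_0^\infty(\kappa(s)-1)\,ds$.

For $s=2\tau$, a component not containing $U$ is a cluster at time $\tau$ whose moat misses $U$. That moat is light, so $\kappa(2\tau)-1\le a_k(\tau)$. By (7), scenario $k$ costs at most $\frac2{1-\alpha}\,d^k\cdot z^k$. Since $\gamma/\alpha=2/(1-\alpha)=\gamma+2$, the total cost is at most $(\gamma+2)\,d\cdot z$.

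*Lower bound.* We use the type of reduction introduced in [22]. Take a group Steiner instance with at most $n-1$ vertices, costs $c$, and groups $X_1,\dots,X_K$, where $K\le g$. Add a vertex $t$ adjacent to all others, and put $T^k=\{r,t\}$. Old edges cost $c$ in the first stage, and edges between $X_k$ and $t$ are free in scenario $k$. All other coordinates cost $c(E)$. The rSSTP optimum then equals the group Steiner optimum.

Let $z^0$ be a coordinatewise minimal optimal solution of the group Steiner LP. Put $z^k_{vt}=1$ for $v\in X_k$, and let all other variables be $0$. This point has cost $c\cdot z^0$. It satisfies (4): either $X_k\not\subseteq S$ and a second-stage arc of value $1$ enters $S$, or $X_k\subseteq S'$ and $z^0(\delta^-(S'))\ge1$.

We check (2) and the bounds by an uncrossing argument in the spirit of Lovász [18]. By minimality, no arc entering $r$ has positive value. Fix an old vertex $v\ne r$ with positive indegree. Among the sets of old vertices with $v\in S\subseteq V_r$, let $S$ be an inclusionwise minimal minimizer of $z^0(\delta^-(S))$.

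Each arc $(u,v)$ of positive value enters a group cut $D$ with $z^0(\delta^-(D))=1$, since otherwise its value could be decreased. The set $S\cup D$ is also a group cut. Submodularity gives

$$
z^0(\delta^-(S\cap D))\le z^0(\delta^-(S))+z^0(\delta^-(D))-z^0(\delta^-(S\cup D))\le z^0(\delta^-(S)).
$$

By the choice of $S$ we get $S\subseteq D$, and thus $u\notin S$. So all positive arcs entering $v$ enter $S$, and $z^0(\delta^-(v))\le z^0(\delta^-(S))\le1$. This proves (2) and the bounds. ∎

All steps of the rounding take polynomial time, since heaviness is a minimum cut computation. With $\alpha=1/2$ and the algorithms of [7, 8], we obtain a randomized $\mathcal O(\log^2n\,\log(g+1))$-approximation for the rSSTP with arbitrary costs and terminal sets.

## References

1. A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* 24, 1995.
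2. I. Bomze, M. Chimani, M. Jünger, I. Ljubić, P. Mutzel, B. Zey. Solving two-stage stochastic Steiner tree problems by two-stage branch-and-cut. *ISAAC*, 2010.
3. A. Borchers, D.-Z. Du. The k-Steiner ratio in graphs. *SIAM J. Comput.* 26, 1997.
4. J. Byrka, F. Grandoni, T. Rothvoß, L. Sanità. Steiner tree approximation via iterative randomized rounding. *J. ACM* 60, 2013.
5. M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.
6. M. Chlebík, J. Chlebíková. The Steiner tree problem on graphs: inapproximability results. *Theoret. Comput. Sci.* 406, 2008.
7. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.
8. N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37, 2000.
9. M. X. Goemans, N. Olver, T. Rothvoß, R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. *STOC*, 2012.
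10. M. X. Goemans, D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.
11. M. Goerigk, A. Kasperski, P. Zieliński. Two-stage combinatorial optimization problems under risk. arXiv:1812.07826.
12. A. Gupta, M. Hajiaghayi, A. Kumar. Stochastic Steiner tree with non-uniform inflation. *APPROX*, 2007.
13. A. Gupta, R. Ravi, A. Sinha. LP rounding approximation algorithms for stochastic network design. *Math. Oper. Res.* 32, 2007.
14. E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.* 36, 2007.
15. S. Khot, O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Comput. Syst. Sci.* 74, 2008.
16. P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017. Numbering as in arXiv:1610.02704.
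17. M. Leitner, I. Ljubić, M. Luipersbeck, M. Sinnl. Decomposition methods for the two-stage stochastic Steiner tree problem. *Comput. Optim. Appl.* 69, 2018.
18. L. Lovász. Connectivity in digraphs. *J. Combin. Theory Ser. B* 15, 1973.
19. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
20. P. Paschmanns, V. Traub. The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing. arXiv:2602.19879.
21. T. Polzin, S. Vahdati Daneshmand. On Steiner trees and minimum spanning trees in hypergraphs. *Oper. Res. Lett.* 31, 2003.
22. R. Ravi, A. Sinha. Hedging uncertainty: approximation algorithms for stochastic optimization problems. *Math. Program.* 108, 2006.
23. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
24. R. Vicari. Simplex based Steiner tree instances yielding large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912.
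25. B. Zey. ILP formulations for the two-stage stochastic Steiner tree problem. arXiv:1611.04324.
26. From Steiner forest to Steiner tree: breaking the ln 4 barrier. arXiv:2612.21415.
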